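# The Dimension of Propositional Subspace Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace representations answer a propositional query by composing the projectors of its labels and scoring each image against the result. The existing guarantee spends one dimension per minterm, which is up to $2^c$ for $c$ labels. We determine, up to a constant factor in the exponent, the dimension needed to rank correctly for all queries with at most $s\le c$ literals. For projector products, the calculus in current use, it is $(2c/s)^{\Theta(s)}$, even with soft or non-commuting projectors. We then give a calculus of sums and parallel sums for which dimension $\binom{c+k}{k}$ suffices, where $k=\lfloor\sqrt s\rfloor$. The order of this exponent is optimal among all inner-product embeddings, compositional or not. Finally, for fixed $s$, exact subspaces reach the exponent $k$ in a Boolean lattice with an oblique basis. On read-once queries, they also reach it with the usual intersection, sum and orthocomplement.

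## 1 INTRODUCTION

This paper asks how many dimensions a representation space needs in order to support propositional calculus. Suppose that images carry $c$ binary labels. Each image is stored as a unit vector and each label as a projector. A query such as $\texttt{Bald}\land(\texttt{Hat}\lor\neg\texttt{Eyeglasses})$ is turned into a single operator by applying fixed rules to the projectors of its labels. Images that satisfy the query should then score above those that do not.

Moreira et al. (2025) realize this scheme by learning an orthogonal direction for every minterm, that is, for every combination of labels in the data. The propositions then form a Boolean lattice of subspaces, and the scores are probabilities. Five CelebA labels take 25 dimensions in their experiments, but 40 labels have $2^{40}$ possible minterms. Later work keeps the product rules and applies them to soft, non-commuting projectors in small dimension (Moreira et al., 2026). To our knowledge, it was not known how far the dimension can be lowered in this way, or whether composing queries from their parts has a cost of its own.

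We show that the answer depends on the rules. For fixed query size $s$, products need a dimension that is polynomial in $c$ of degree $\Theta(s)$. A different relaxation of intersection and sum lowers the degree to $\lfloor\sqrt s\rfloor$. No query encoder can improve this degree by more than a constant factor.

We make three contributions:

1. A parallel-sum calculus that ranks all queries of size $s$ in dimension $\binom{c+\lfloor\sqrt s\rfloor}{\lfloor\sqrt s\rfloor}$ (Section 3.2).
2. A tight lower bound of $(2c/s)^{\Omega(s)}$ for projector products. Up to a factor $c$, it extends to every inner-product model whose scores are probabilities (Section 3.3).
3. Two constructions with exact subspaces that also have degree $\lfloor\sqrt s\rfloor$, up to logarithmic factors. One gives up orthogonality and the other gives up distributivity (Section 4).

## 2 RELATED WORK

**Logical Representations.** Propositions were identified with subspaces by Birkhoff and von Neumann (1936), and this view was later adopted in retrieval (van Rijsbergen, 2004). For knowledge graphs, Hamilton et al. (2018) answer conjunctive queries in dimension linear in the number of entities, and Ren et al. (2020) show that unrestricted disjunctions require linear capacity. Product rules are also used in fuzzy query embeddings (Chen et al., 2022). Our connectives are weighted versions of the parallel sum of Anderson and Duffin (1969), whose scalar case corresponds to the Hamacher product of fuzzy logic. Beta embeddings (Ren and Leskovec, 2020) also combine weighted sums with reciprocals, under a different score. Our contribution here is the dimension guarantee for such connectives.

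**Dimension Bounds for Retrieval.** Weller et al. (2025) relate embedding dimension to sign-rank, and Bangachev et al. (2026) study its trade-off with the margin. Agarwal et al. (2026) obtain a lower bound of $2^{\Omega(s^{1/3})}$ for AND-of-OR queries of size $s$. These works allow an arbitrary vector for each query. In that setting, the rate for general formulas follows from the sign-rank bound of Forster (2002) and the theorem of Lee (2009) that formulas of size $s$ have sign degree at most $\sqrt s$. We do not claim this rate as new. It supplies no rule for composing queries, and it shows that sign-rank cannot prove our lower bound for products.

**Formula Evaluation.** Lee's theorem rests on quantum algorithms for formulas (Ambainis et al., 2010). We borrow from that literature the square-root weights and the view of a formula as a series-parallel electrical network (Jeffery and Kimmel, 2017).

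## 3 COMPOSING PROJECTORS IN LOW DIMENSION

### 3.1 A Ranking Formulation

Let $c\ge2$. A *minterm* is a vector $y\in\{\pm1\}^c$, and label $i$ is the function $u_i(y)=(1+y_i)/2$. A *query* $q$ is a formula built from labels with $\neg$ and binary $\land,\lor$. Its size $|q|$ is its number of leaves, and its truth value is $q(y)\in\{0,1\}$. It is *read-once* if no label is repeated. Throughout, $k=\lfloor\sqrt s\rfloor$ and $\chi_J(y)=\prod_{i\in J}y_i$.

A *representation* of dimension $d$ assigns a matrix $P_q\in\mathbb R^{d\times d}$ to each query and a unit vector $x_y\in\mathbb R^d$ to each minterm. It *ranks* $q$ if
$$\langle x_y,P_qx_y\rangle>\langle x_{y'},P_qx_{y'}\rangle\quad\text{whenever } q(y)=1,\ q(y')=0 .$$
This is the requirement that the average precision be one. The smallest such difference of scores is the *gap*. A *calculus* computes $P_q$ from the label matrices $P_1,\dots,P_c$.

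**Projector Products.** The rules of Moreira et al. (2025, 2026) are
$$P_{\neg q}=I-P_q,\qquad P_{p\land q}=P_pP_q,\qquad P_{p\lor q}=P_p+P_q-P_pP_q. \tag{1}$$
We allow the $P_i$ to be arbitrary real matrices. If they are commuting orthogonal projectors, we call the representation an *orthogonal Boolean lattice*.

**Parallel Sums.** A soft projector $0\prec P\prec I$ has *odds* $A=P(I-P)^{-1}$, so that $P=A(I+A)^{-1}$. For example, the regularized projector $X(X^\top X+\lambda I)^{-1}X^\top$ has odds $XX^\top/\lambda$. We compose odds by
$$A_{\neg q}=A_q^{-1},\qquad A_{p\lor q}=aA_p+bA_q,\qquad A_{p\land q}=\big(aA_p^{-1}+bA_q^{-1}\big)^{-1}, \tag{2}$$
where
$$a=\sqrt{\frac{|p|}{|p|+|q|}},\qquad b=\sqrt{\frac{|q|}{|p|+|q|}} .$$
Each proposition thus carries one integer, its size, besides its operator. The rules are differentiable and have no learned parameters, and $\land$ and $\lor$ are commutative and associative. Unlike (1), they recover the subspace lattice even when the projectors do not commute. We write $\Pi_S$ for the orthogonal projector onto $S$. All proofs are in Appendix B.

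**Lemma 3.1 (Hard limit).** *Let $S_1,\dots,S_c$ be subspaces and let $A_i=M\Pi_{S_i}+M^{-1}\Pi_{S_i^\perp}$. As $M\to\infty$, the operator $P_q$ given by (2) tends to $\Pi_{S_q}$, where $S_q$ is obtained by reading $\land,\lor,\neg$ as intersection, sum and orthocomplement.*

**Minimizing the Dimension.** Let $d_{\rm prod}$, $d_{\rm par}$ and $d_{\rm any}$ be the least dimensions in which all queries of size at most $s$ can be ranked using (1), using (2), and using unrestricted matrices $P_q$, respectively.

**Theorem 3.2.** *The following hold with absolute implied constants.*

*(i) For $1\le s\le c$,*
$$\log d_{\rm prod}=\Theta\Big(s\log\frac{2c}{s}\Big).$$
*The lower bound already holds for read-once queries. The upper bound is attained by an orthogonal Boolean lattice.*

*(ii) For $1\le s\le c^2$, we have $d_{\rm any}\le d_{\rm par}\le\binom{c+k}{k}$, and both $\log d_{\rm any}$ and $\log d_{\rm par}$ are*
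$$\Theta\Big(\sqrt s\,\log\frac{2c}{\sqrt s}\Big).$$

Table 1 collects these bounds and one of the results of Section 4.

*Table 1: Dimension needed to rank all queries of size at most $s\le c$.*

| Calculus | Lower bound | Upper bound |
|---|---|---|
| Projector products | $(2c/s)^{\Omega(s)}$ | $\sum_{j\le s}\binom cj$ |
| Oblique Boolean lattice | $\max\{2^s,(2c/\sqrt s)^{\Omega(\sqrt s)}\}$ | $(2s)^{O(s)}c^k\log^2c$ |
| Parallel sums | $(2c/\sqrt s)^{\Omega(\sqrt s)}$ | $\binom{c+k}{k}$ |
| Unrestricted | $(2c/\sqrt s)^{\Omega(\sqrt s)}$ | $\binom{c+k}{k}$ |

### 3.2 Guarantees for Parallel Sums

Adding a constant to all the scores of a query does not change its ranking. This lets unit vectors implement signed combinations of scores.

**Lemma 3.3 (Readout).** *Suppose that the $P_q$ are block diagonal with $N$ blocks $P_q^a$, and let $v_a$ be a unit vector in block $a$. Let $\sum_a\lambda_a(y)=1$ and $|\lambda_a(y)|\le\Lambda$ for all $y$, and put $\varepsilon=1/(2N\Lambda)$. There are unit vectors $x_y$ with*
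$$\langle x_y,P_qx_y\rangle=\theta_q+\varepsilon\sum_a\lambda_a(y)\langle v_a,P_q^av_a\rangle,$$
*where $\theta_q$ does not depend on $y$.*

Now apply (2) to the scalars $P_i=(1+w_i)/2$, and write the result as $P_q=(1+F_q(w))/2$. Let $F_{q,j}$ be the homogeneous part of degree $j$ in the Taylor series of $F_q$ at $0$. The key fact is that one fixed combination of the first $k+1$ parts decides every query.

**Lemma 3.4 (Taylor coefficients decide the query).** *The function $F_q$ is analytic and bounded by $1$ on the complex polydisk $\max_i|w_i|<1$. If $|q|\le s$, the polynomial*
$$G_q=\sum_{j=0}^k\Big(1-\frac{j}{k+1}\Big)F_{q,j}$$
*satisfies $(2q(y)-1)\,G_q(y)\ge\gamma:=\frac1{4(k+1)^2}$ for every minterm $y$.*

For example, $s=3$ and $q=u_1\lor(u_2\land u_3)$ give $G_q\approx0.072+0.124\,(2y_1+y_2+y_3)$.

Diagonal soft projectors evaluate $F_q$ at $d$ points. If these points lie near $0$ and form an interpolation set, an image vector can read off $G_q(y)$. The number of points needed depends on the data only through the Hadamard powers of the Gram matrix of the labels.

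**Theorem 3.5.** *Let $Y$ be a matrix whose columns are minterms, let $K\ge k$ be an integer, and put*
$$d=\sum_{j=0}^K\operatorname{rank}\big((Y^\top Y)^{\circ j}\big)\le\binom{c+K}{K}.$$
*There are diagonal soft projectors and unit vectors in dimension $d$ for which (2) ranks every query of size at most $s$ on the columns of $Y$. For $K=2k$, every gap is at least $2^{-O(k)}d^{-2}$.*

With 40 labels and all $2^{40}$ minterms, dimension 41 thus suffices for queries of size 3, dimension 861 for size 8, and dimension 12,341 for size 15.

The squared coordinates of our vectors $x_y$ are polynomials of degree at most $k$ in $y$. Take a basis of these polynomials on the data as the label matrix in the nuclear norm loss of Moreira et al. (2025). Under the conditions of their Theorem 3.3, the minimizers have the same row space as that matrix. A linear map followed by an entrywise square root then produces the $x_y$.

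Known inequalities show that both the dimension and the gap have exponents of the right order.

**Lemma 3.6.** *Let $j\le c$ be a power of two with $j^2\le s$. Any representation that ranks all queries of size at most $s$ has $d^2\ge\binom cj^{1/2}$. If also $0\preceq P_q\preceq I$ and $2\ln(2d)\ge j$, some gap is at most $(2e\ln(2d)/c)^{j/2}$.*

For fixed $s$ and large $c$, a gap of $c^{-\Theta(\sqrt s)}$ is therefore the best that soft projectors can attain in polynomial dimension.

### 3.3 The Cost of Projector Products

Every real function $f$ on minterms is a unique multilinear polynomial in the $u_i$. Let $f(P)$ be the result of substituting $P_i$ for $u_i$, with the factors of each monomial in increasing order. Call a query *ordered* if its label indices strictly increase from left to right. By induction, (1) gives $P_q=q(P)$ for ordered queries. On these queries, the score is therefore linear in the truth table.

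We compare each minterm only with its opposite. Define
$$\nu_y(f)=\langle x_y,f(P)x_y\rangle-\langle x_{-y},f(P)x_{-y}\rangle .$$
Then $\nu_y$ is linear, $\nu_y(1)=0$ and $\nu_{-y}=-\nu_y$. Correct ranking implies
$$\nu_y(q)>0\quad\text{if $q$ is ordered, } |q|\le s,\ q(y)=1,\ q(-y)=0. \tag{3}$$
Let $\ell_{i,y}$ be the literal on label $i$ that is true at $y$. Put
$$\pi_{S,y}=\prod_{i\in S}\ell_{i,y},\qquad M_y=\max_i\nu_y(\ell_{i,y})>0 .$$
Since $\nu_{-y}(\ell_{i,-y})=\nu_y(\ell_{i,y})$, we have $M_{-y}=M_y$.

Condition (3) assumes no gap. Nevertheless, it forces long conjunctions to be scored on the same scale as single labels. We write $S<T$ if every element of $S$ is less than every element of $T$.

**Lemma 3.7 (Ranking fixes the scale).** *Assume (3), and let $r\ge1$ satisfy $2r+1\le s$.*

*(a) Every conjunction $\kappa$ of at most $r+1$ literals on distinct labels has $|\nu_y(\kappa)|\le(r+1)M_y$.*

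*(b) If $|S|=|T|=r$, and either $\{i\}<S<T$ or $T<S<\{i\}$, then*
$$\nu_y(\ell_{i,y})<\nu_y(\pi_{S\cup\{i\},y})+\nu_{-y}(\pi_{T\cup\{i\},-y})+\nu_{-y}(\pi_{T,-y}).$$

A bounded family of linear functionals of low rank cannot behave in this way.

**Lemma 3.8 (Low rank loses long conjunctions).** *Let $B$ be a set of $n\ge64r$ labels. For each minterm $y$, let $L_y$ be a linear functional on functions of these labels. Suppose that the matrix $(L_y(\kappa))$ has rank at most $D$ and entries in $[-C,C]$, where $\kappa$ ranges over conjunctions of $0,\dots,r$ literals on distinct labels of $B$. Then, for a uniform $y$ and a uniform $r$-subset $S$ of $B$,*
$$\mathbb E\,L_y(\pi_{S,y})\le C\,(5/8)^rD^{\theta},\qquad\text{where }(n/r)^\theta=8 .$$

**Theorem 3.9.** *Let $r\ge1$, $s\ge2r+1$ and $n=\lfloor c/4\rfloor\ge64r$. If (1) ranks all ordered queries of size at most $s$ in dimension $d$, then*
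$$d^2\ \ge\ (n/r)^{\,0.226\,r-\log_8(6r+6)} . \tag{4}$$

The proof applies unchanged to scores $\operatorname{Tr}(W_yP_q)$ with $\operatorname{Tr}W_y=1$, which include the normalized inclusion score of Moreira et al. (2026). It also gives a bound that does not mention projectors.

**Corollary 3.10 (Probabilistic scores).** *Suppose that the scores of queries of size at most $s$ are inner products in $\mathbb R^D$ and rank those queries. Suppose also that each $y$ has a probability distribution on minterms under which the probability of each such query equals its score. Then, for $r$ and $n$ as in Theorem 3.9, $cD$ is at least the right side of (4).*

## 4 EXACT SUBSPACES AS PROPOSITIONS

We now require each $P_q$ to be the orthogonal projector onto a subspace $S_q$, with $S_{p\land q}=S_p\cap S_q$ and $S_{p\lor q}=S_p+S_q$. An orthogonal Boolean lattice has two further properties: it is distributive, and its negation is the orthocomplement. By Theorem 3.2, having both costs an exponent of order $s$. Either one can be kept at exponent $k$.

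An *oblique Boolean lattice* is given by an arbitrary basis $b_1,\dots,b_d$ and minterms $z_1,\dots,z_d$, through
$$S_q=\operatorname{span}\{b_a:q(z_a)=1\}.$$
All Boolean laws hold exactly, but $S_{\neg q}$ need not be orthogonal to $S_q$.

An *orthocomplemented lattice* is given by arbitrary subspaces $S_1,\dots,S_c$, with $S_{\neg q}=S_q^\perp$. Here we consider *independent* queries, in which the two inputs of every binary gate take all four pairs of truth values. Read-once queries are independent.

The first step reduces ranking to testing whether a query holds throughout a small set of minterms. It uses color-coding (Alon et al., 1995).

**Lemma 4.1 (Reduction to tests).** *Let $s\le c$. There are at most $(2s)^{O(s)}c^k\log c$ nonempty sets $Z$ of minterms, each of size at most $4^s$, and real numbers $\lambda_Z(y)$ with the following property. For every nonconstant query of size at most $s$,*
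$$\sum_Z\lambda_Z(y)\prod_{z\in Z}q(z)$$
*is positive if $q(y)=1$ and negative otherwise.*

These tests are nonlinear in the truth table, whereas the scores of an orthogonal Boolean lattice are linear in it. Both relaxations can compute them. Part (a) below uses the target-vector idea of span programs (Karchmer and Wigderson, 1993).

**Lemma 4.2 (Tests as projections).** *Let $s\le c$, let $Z$ be a nonempty set of minterms, and fix a minterm $o$. The lattices below depend on a parameter $\eta>0$.*

*(a) There is an oblique Boolean lattice of dimension $|Z|$, with a unit vector whose score tends to $\prod_{z\in Z}q(z)$ as $\eta\to0$, for every $q$.*

*(b) There are $|Z|$ orthocomplemented lattices of dimension $|Z|+O(2^ss\log c)$, each with a unit vector, such that a fixed linear combination of the scores tends to $\prod_{z\in Z}q(z)$. This holds for every independent $q$ with $|q|\le s$ and $q(o)=0$.*

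**Theorem 4.3.** *Let $s\le c$. In dimension at most $(2s)^{O(s)}c^k\log^2c$, there exist*

*(a) an oblique Boolean lattice that ranks all queries of size at most $s$, and*

*(b) an orthocomplemented lattice that ranks all independent queries of size at most $s$.*

*In both cases, dimension at least $2^s$ is necessary.*

**Comparison with Commuting Subspaces.** On read-once queries, Theorems 3.2(i) and 4.3(b) compare the same operations under the same score. For fixed $s$, commuting subspaces need dimension $c^{\Omega(s)}$, while non-commuting ones need at most $c^{\sqrt s+o(1)}$.

**Repeated Labels.** Any query can be made independent by padding. Add dummy labels $a_1,b_1,\dots,a_s,b_s$ that are false on every image, and replace the $j$-th leaf $u$ by $(u\lor a_j)\land\neg b_j$. The answers on images do not change, and the dummies can force each padded leaf to either value. Applying (b) with $c+2s$ labels and size $3s$ handles all padded queries in dimension $c^{\sqrt{3s}+o(1)}$, for fixed $s$.

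## 5 CONCLUSION

We determined the order of the exponent in the dimension needed for propositional retrieval. Projector products, and probabilistic scores in general, need an exponent linear in the query size. Parallel sums reduce it to the square root, which matches the order achieved by unrestricted encoders. Exact subspaces do the same for fixed query size once we drop the assumption that orthogonal minterm directions generate the lattice.

**Limitations and Future Work.** Our results concern what can be represented. We ran no experiments and did not analyze training. The constants in Theorem 3.9 are weak: the exponent of $c$ is about $s/18$, so the separation is proved only for large $s$. The lower bounds concern corpora containing all minterms, and sparse label distributions may be easier. They also concern a single score per image, and do not apply to methods that evaluate the formula separately on each image's label scores (Faltings et al., 2025). Our gaps are small, as Lemma 3.6 shows they must be, and we did not bound them in Section 4. It remains open whether Theorem 4.3(b) holds for all queries without padding.

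## A Definitions and Cited Results

The nuclear, spectral and Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_F$. A matrix $T$ of rank at most $D$ satisfies
$$|\langle T,H\rangle|\le\|T\|_*\|H\|_2\le\sqrt D\,\|T\|_F\|H\|_2 .$$
A matrix $(\chi_J(y))$, with all minterms as rows and distinct sets $J$ as columns, has orthogonal columns and spectral norm $2^{c/2}$.

**Bernstein's lemma.** A polynomial of degree at most $K$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^K$ on the complex unit disk. In particular, its coefficients have modulus at most $3^K$.

**Forster's bound (2002).** A real matrix with the same strict signs as $H\in\{\pm1\}^{m\times n}$ has rank at least $\sqrt{mn}/\|H\|_2$.

**Matrix hypercontractivity** (Ben-Aroya et al., 2008, Lemma 6, after padding $d$ to a power of two). For unit vectors $x_y\in\mathbb R^d$, let $W_J=\mathbb E_y\,\chi_J(y)x_yx_y^\top$. Then $\sum_J\delta^{|J|}\|W_J\|_*^2\le(2d)^{2\delta}$ for all $\delta\in[0,1]$.

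## B Proofs

### B.1 Proof of Lemma 3.1

Write $A\asymp B$ if $C^{-1}B\preceq A\preceq CB$ for a constant $C$ independent of $M\ge1$. Let $E_S=M\Pi_S+M^{-1}\Pi_{S^\perp}$. Then $E_S^{-1}=E_{S^\perp}$ and $E_S\asymp M\Pi_S+M^{-1}I$.

The positive semidefinite matrices $\Pi_S+\Pi_T$ and $\Pi_{S+T}$ have the same kernel. Hence $aE_S+bE_T\asymp E_{S+T}$ for fixed $a,b>0$. Inversion preserves $\asymp$, and (2) satisfies De Morgan's laws. By induction, $A_q\asymp E_{S_q}$.

The map $A\mapsto I-(I+A)^{-1}$ is operator monotone. It sends both $C^{-1}E_{S_q}$ and $CE_{S_q}$ to matrices that tend to $\Pi_{S_q}$, so $P_q$ has the same limit. ∎

### B.2 Proof of Lemma 3.3

Since $N\Lambda\ge1$, we have $\varepsilon\le1/2$. The numbers $(1-\varepsilon)/N+\varepsilon\lambda_a(y)$ are therefore nonnegative, and they sum to $1$. Take
$$x_y=\bigoplus_a\Big(\frac{1-\varepsilon}N+\varepsilon\lambda_a(y)\Big)^{1/2}v_a .$$
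The identity holds with $\theta_q=\frac{1-\varepsilon}{N}\sum_a\langle v_a,P_q^av_a\rangle$. ∎

### B.3 Proof of Lemma 3.4

For scalars, $A_i=(1+w_i)/(1-w_i)$ and $F_q=(A_q-1)/(A_q+1)$. On the polydisk, every $A_i$ has positive real part. Inversion and positive combinations preserve this property. So $F_q$ is analytic there and $|F_q|<1$.

Let $0<\rho<1$, $M=(1+\rho)/(1-\rho)$ and $w=\rho y$, so that $A_i=M^{y_i}$. We claim that
$$A_q\ge M/\sqrt{|q|}\ \text{ if } q(y)=1,\qquad A_q\le\sqrt{|q|}/M\ \text{ if } q(y)=0. \tag{5}$$
This holds for labels and is preserved by negation. For a disjunction,
$$\sqrt{|p|+|q|}\,A_{p\lor q}=\sqrt{|p|}\,A_p+\sqrt{|q|}\,A_q .$$
The right side is at least $M$ if some input is true, and at most $(|p|+|q|)/M$ if both are false. Conjunction follows by De Morgan's law, and (5) is proved.

Since $F_{\neg q}=-F_q$, we may assume $q(y)=1$. Let $f(z)=F_q(zy)=\sum_jf_jz^j$, where $f_j=F_{q,j}(y)$ is real. By (5),
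$$f(\rho)\ge\frac{M-\sqrt s}{M+\sqrt s}=1-\frac{2\sqrt s\,(1-\rho)}{1+\rho+\sqrt s\,(1-\rho)} . \tag{6}$$

Put $m=k+1$. The following truncation goes back to Babenko (1958):
$$f(\rho)-\sum_{j<m}(\rho^j-\rho^{2m-j})f_j=\rho^m\sum_{j\ge0}\rho^{|j-m|}f_j .$$
The function $f$ is rational and bounded on the open disk, so it is analytic on the closed disk. The last sum is the average of $e^{-im\phi}f(e^{i\phi})$ against the Poisson kernel $\sum_{l\in\mathbb Z}\rho^{|l|}e^{il\phi}$, which is positive and has mean $1$. The sum therefore has modulus at most $1$, and
$$\sum_{j<m}(\rho^j-\rho^{2m-j})f_j\ge f(\rho)-\rho^m .$$
Substitute (6), divide by $1-\rho$ and let $\rho\to1$. This gives $2\sum_{j<m}(m-j)f_j\ge m-\sqrt s$. Since $m^2-s\ge1$,
$$G_q(y)\ge\frac{m-\sqrt s}{2m}=\frac{m^2-s}{2m(m+\sqrt s)}\ge\frac1{4m^2}.\qquad∎$$

### B.4 Proof of Theorem 3.5

*Interpolation points.* Let $\Gamma$ be the set of points $ty$, with $t\in[-1,1]$ and $y$ a column of $Y$. Let $V$ be the space of restrictions to $\Gamma$ of real polynomials of degree at most $K$. Clearly $\dim V\le\binom{c+K}K$.

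For $v\in V$, write $v(ty)=\sum_{j\le K}v_j(y)t^j$. The map $v\mapsto(v_0,\dots,v_K)$ identifies $V$ with the direct sum, over $j\le K$, of the row spaces of the matrices with columns $y^{\otimes j}$. Their Gram matrices are $(Y^\top Y)^{\circ j}$, so $\dim V=d$.

Choose $w^1,\dots,w^d\in\Gamma$ to maximize the absolute determinant of the evaluations of a basis of $V$. The maximum is positive. By Cramer's rule, the basis $e^1,\dots,e^d$ of $V$ with $e^a(w^b)=\delta_{ab}$ satisfies $|e^a|\le1$ on $\Gamma$. Bernstein's lemma gives $|e^a_j(y)|\le3^K$.

*The representation.* Define $\tau>0$ by $\tau^{K+1-k}=\gamma/(8\cdot3^Kd)$. Since $k\ge1$, we have $\tau\le1/3$. Put
$$P_i=\operatorname{diag}_a\frac{1+\tau w_i^a}{2},\qquad\lambda_a(y)=\sum_{j=0}^k\Big(1-\frac j{k+1}\Big)\tau^{-j}e_j^a(y).$$
Then $P_q=\operatorname{diag}_a\big((1+F_q(\tau w^a))/2\big)$ and $|\lambda_a(y)|\le\Lambda:=2\cdot3^K\tau^{-k}$. Every $v\in V$ equals $\sum_av(w^a)e^a$, so
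$$\sum_a\lambda_a(y)v(w^a)=\sum_{j=0}^k\Big(1-\frac j{k+1}\Big)\tau^{-j}v_j(y). \tag{7}$$
Taking $v=1$ gives $\sum_a\lambda_a(y)=1$.

*The scores.* For $v=\sum_{j\le K}\tau^jF_{q,j}$, the right side of (7) is $G_q(y)$. Cauchy's estimate for $z\mapsto F_q(zw^a)$ gives $|F_{q,j}(w^a)|\le1$. Hence $|F_q(\tau w^a)-v(w^a)|\le2\tau^{K+1}$, and
$$\Big|\sum_a\lambda_a(y)F_q(\tau w^a)-G_q(y)\Big|\le2d\Lambda\tau^{K+1}=\frac\gamma2 .$$
By Lemmas 3.3 and 3.4, every query of size at most $s$ is ranked with gap at least $\varepsilon\gamma/2$, where $\varepsilon=\tau^k/(4\cdot3^Kd)$. If $K=2k$, then $\tau^k\ge\tau^{k+1}=\gamma/(8\cdot9^kd)$, and the gap is at least $\gamma^2/(64\cdot81^kd^2)$. ∎

### B.5 Proof of Lemma 3.6

The identity $p\oplus q=(p\land\neg q)\lor(\neg p\land q)$ shows that, for $|J|=j$, the event $\chi_J=1$ has a formula $q_J$ of size $j^2$. Choose a threshold $t_J$ strictly between its positive and negative scores. The matrix with entries $\langle x_yx_y^\top,P_{q_J}-t_JI\rangle$ has rank at most $d^2$ and signs $\chi_J(y)$. Forster's bound gives $d^2\ge\binom cj^{1/2}$. For arbitrary inner-product scores in $\mathbb R^D$, the same argument gives $D+1\ge\binom cj^{1/2}$.

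Suppose that all gaps are at least $g$. Since $\operatorname{Tr}W_J=0$,
$$g/2\le\langle W_J,P_{q_J}-I/2\rangle\le\|W_J\|_*/2 .$$
Hypercontractivity gives $g^2\delta^j(c/j)^j\le(2d)^{2\delta}$. Take $\delta=j/(2\ln 2d)$. ∎

### B.6 Proof of Lemma 3.7

Write $\nu=\nu_y$ and $M=M_y$. All conjunctions are written in increasing order.

(a) Let $\pi$ be a nonempty conjunction of at most $r$ literals true at $y$, and let $\ell$ be a later literal true at $y$. Applying (3) to $\pi\land\ell$ and to $\pi\lor\ell=\pi+\ell-\pi\ell$ gives $0<\nu(\pi\ell)<\nu(\pi)+M$. By induction,
$$0<\nu(\pi_{S,y})\le|S|M\qquad\text{for }1\le|S|\le r+1. \tag{8}$$

Now consider a general $\kappa$. The empty conjunction has $\nu=0$. Otherwise, replacing $y$ by $-y$ if necessary, we may assume that the first literal is true at $y$. If all the literals are true at $y$, use (8).

In the remaining case, split $\kappa$ at its first false literal, as $\kappa=\pi(1-\ell)\beta$ with $\pi$ and $\ell$ as above. If $\beta$ is empty, then $\nu(\kappa)=\nu(\pi)-\nu(\pi\ell)$ and (8) suffices. If not, apply (3) to
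$$\pi\land(\ell\lor\beta)=\pi\ell+\kappa,\qquad\pi\land(\ell\lor\neg\beta)=\pi-\kappa .$$
This gives $-\nu(\pi\ell)<\nu(\kappa)<\nu(\pi)$, and (8) again suffices.

(b) Let $\ell=\ell_{i,y}$, $\pi=\pi_{S,y}$ and $\omega=\pi_{T,-y}$. The queries
$$(\neg\ell\lor\pi)\land\neg\omega,\qquad(\ell\land\pi)\lor\neg\omega$$
have size $2r+1$, and both are true at $y$ and false at $-y$. They are ordered if $\{i\}<S<T$. In the other case, they become ordered when the inputs of the displayed binary gates are swapped. As functions, they equal
$$1-\ell+\ell\pi-(1-\ell)\omega-\ell\pi\omega\qquad\text{and}\qquad1-\omega+\ell\pi\omega .$$
Adding the two instances of (3) gives
$$\nu(\ell)<\nu(\ell\pi)-\nu((1-\ell)\omega)-\nu(\omega).$$
Since $\nu_{-y}=-\nu$, this is the claim. ∎

### B.7 Proof of Lemma 3.8

Expand $\pi_{S,y}=2^{-r}\sum_{J\subseteq S}\chi_J(y)\chi_J$. Then
$$\mathbb E\,L_y(\pi_{S,y})=2^{-r}\sum_{j=0}^r\binom rjg_j,\qquad g_j=\mathbb E\,\chi_J(y)L_y(\chi_J),$$
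where $J$ is a uniform $j$-subset of $B$.

Each $\chi_J$ is a signed sum of $2^j$ conjunctions of $j$ literals. Let $N=\binom nj$. The $2^c\times N$ matrix $(L_y(\chi_J))$ therefore has rank at most $D$ and entries of modulus at most $2^jC$. This gives $|g_j|\le2^jC$. The norm inequality of Appendix A also gives
$$|g_j|\le\frac{\sqrt D\cdot2^jC\sqrt{2^cN}\cdot2^{c/2}}{2^cN}=2^jC\sqrt{D/N}.$$

Since $n/r\ge64$, we have $0<\theta\le1/2$, and so $\min\{1,\sqrt x\}\le x^\theta$ for all $x\ge0$. Using $N\ge(n/r)^j$, we obtain
$$|g_j|\le2^jC(D/N)^\theta\le CD^\theta4^{-j}.$$
The expectation is thus at most $CD^\theta2^{-r}(1+1/4)^r=C(5/8)^rD^\theta$. ∎

### B.8 Proofs of Theorem 3.9 and Corollary 3.10

Split the first $4n$ labels into consecutive blocks $B_1<B_2<B_3<B_4$ of size $n$. Let $i(y)$ be the least index attaining $M_y$, so that $i(-y)=i(y)$.

Draw $y$ uniformly. If $i(y)\le2n$, draw uniform $r$-subsets $S\subseteq B_3$ and $T\subseteq B_4$. Otherwise, draw $S\subseteq B_2$ and $T\subseteq B_1$. Apply Lemma 3.7(b) with $i=i(y)$, divide by $M_y$ and take expectations. The three terms and the two cases give six expectations whose sum exceeds $1$. One of them exceeds $1/6$.

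After substituting $-y$ for $y$ if needed, this expectation has the form $\mathbb E\,L_y(\pi_{S,y})$, with $S$ uniform in one fixed block $B$. Here $L_y=0$ for $y$ outside the chosen case. For all $y$ within the case, $L_y$ is given by the same one of the two expressions
$$L_y(f)=\nu_y(f)/M_y,\qquad L_y(f)=\nu_y(\ell_{i(y),y}\,f)/M_y .$$
By Lemma 3.7(a), the entries in Lemma 3.8 are bounded by $C=r+1$.

The index $i(y)$ lies before or after all of $B$. So, with $\ell=\ell_{i(y),y}$, the matrix $(\ell f)(P)$ equals $\ell(P)f(P)$ or $f(P)\ell(P)$. Every $L_y(f)$ is therefore a linear functional of the $d\times d$ matrix $f(P)$, and the rank in Lemma 3.8 is at most $d^2$. Hence
$$\tfrac16\le(r+1)(5/8)^r(d^2)^\theta .$$
Since $8^{1/\theta}=n/r$ and $\log_8(8/5)>0.226$, this gives (4).

For the corollary, let $\nu_y(f)$ be the difference between the expectations of $f$ under the distributions of $y$ and $-y$. This functional is linear, vanishes on constants and satisfies (3), so Lemma 3.7 applies. The rows of $(L_y(\kappa))$ with a given value of $i(y)$ have rank at most $D$. The whole matrix has rank at most $cD$, and the rest of the proof is unchanged. ∎

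### B.9 Proof of Theorem 3.2

(i) For the upper bound, index the coordinates by the minterms $z$ with at most $s$ true labels, and let $P_i=\operatorname{diag}_z u_i(z)$. Then $P_q=\operatorname{diag}_z q(z)$. The evaluations of the monomials $\prod_{i\in J}u_i$, $|J|\le s$, at these minterms form a unitriangular matrix. So there are $\lambda_z(y)$ with $f(y)=\sum_z\lambda_z(y)f(z)$ for every $f$ of degree at most $s$. This includes $f=1$ and every query of size at most $s$. Lemma 3.3 gives
$$d_{\rm prod}\le\sum_{j\le s}\binom cj\le(ec/s)^s .$$

For the lower bound, take $r=\min\{\lfloor(s-1)/2\rfloor,\lfloor n/64\rfloor\}$ in Theorem 3.9. If $s$ exceeds an absolute constant, then $r=\Omega(s)$ because $c\ge s$, and the exponent in (4) is $\Omega(s)$. The base satisfies
$$n/r\ge\max\{64,c/(4s)\}\ge\sqrt{16c/s},$$
and the bound follows. For bounded $s$, Lemma 3.6 with $j=1$ gives $d\ge c^{1/4}$ using single labels only.

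(ii) Theorem 3.5, with $K=k$ and all minterms, gives $d_{\rm par}\le\binom{c+k}k\le(2ec/k)^k$. Conversely, let $j$ be the largest power of two not exceeding $\min\{\sqrt s,c/2\}$. Then $j\ge\sqrt s/4$ and
$$c/j\ge\max\{2,c/\sqrt s\}\ge(2c/\sqrt s)^{1/2}.$$
Lemma 3.6 gives $d_{\rm any}\ge(c/j)^{j/4}\ge(2c/\sqrt s)^{\sqrt s/32}$. ∎

### B.10 Proof of Lemma 4.1

*The tests.* A random map $h:[c]\to[s]$ is injective on a given $s$-set with probability $s!/s^s>e^{-s}$. By a union bound, there is a family $\mathcal H$ of at most $\lceil e^ss\ln c\rceil$ maps such that every set of at most $s$ labels is mapped injectively by some member.

For $h\in\mathcal H$ and $|J|\le k$, let $C_{h,J}$ be the set of minterms that are constant on $h^{-1}(a)\setminus J$ for each $a\in[s]$. It is a cube with at most $s+k\le2s$ free coordinates. Counting trees, gates and literals shows that queries of size at most $s$ have at most $(32s)^s$ distinct truth sets in $C_{h,J}$. We take all the nonempty ones as tests. Their number and sizes are as claimed.

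The inclusion matrix of a finite family of sets is unitriangular. Hence any real function of the restriction $q|_{C_{h,J}}$ that vanishes on the zero restriction is a linear combination of the tests $\prod_{z\in Z}q(z)$. It remains to find such functions $a_{h,J}(q)$ for which
$$\sum_{h,J}a_{h,J}(q)\chi_J(y) \tag{9}$$
has the required sign.

*The coefficients.* Let $g:\{\pm1\}^s\to\{0,1\}$ be nonconstant with a formula of size at most $s$, and let $m(g)$ be the number of variables on which it depends. Fix a multilinear polynomial $G_g$ of degree at most $k$ in those variables, with the strict signs of $2g-1$. One is obtained from Lemma 3.4 by fixing the other variables and multilinearizing. Write $\widehat G_g(T)$ for its coefficient on $\chi_T$.

Given $q$, $h$ and $J$, let $g(v)=q(v\circ h)$. This function is determined by $q|_{C_{h,J}}$, because $v\circ h\in C_{h,J}$. For a large number $L$, put
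$$a_{h,J}(q)=L^{m(g)}\,\widehat G_g(h(J))$$
if the following conditions hold, and put $a_{h,J}(q)=0$ otherwise:

- $g$ is nonconstant and $h$ is injective on $J$;
- for each $i\in J$, flipping coordinate $i$ changes $q$ somewhere on $C_{h,J}$.

*The sign.* Let $R\ne\emptyset$ be the set of labels on which $q$ depends. Suppose first that $h$ is injective on $R$. Then $m(g)=|R|$, and the conditions hold exactly when $J\subseteq R$. The contribution of $h$ to (9) is $L^{|R|}G_g(v)$, where $v_{h(i)}=y_i$ for $i\in R$. It has the correct strict sign, because $g(v)=q(y)$.

If $h$ is not injective on $R$, then $m(g)<|R|$, and its contribution is $O(L^{|R|-1})$ as $L\to\infty$. Some $h$ is injective on $R$, and there are finitely many pairs of a Boolean function and a minterm. One sufficiently large $L$ therefore works for all of them. ∎

### B.11 Proof of Lemma 4.2

(a) In $\mathbb R^Z$, let $v$ be the normalized all-ones vector. The vectors $b_z=(I-(1-\eta)vv^\top)e_z$ form a basis, and we assign the minterm $z$ to $b_z$.

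If $q=1$ throughout $Z$, the score of $v$ is $1$. Otherwise, every $b\in S_q$ has the form $(I-(1-\eta)vv^\top)\alpha$, where $\alpha$ has a zero coordinate. Then $|\langle b,v\rangle|\le\eta\|\alpha\|$ and
$$\|b\|^2\ge\|\alpha\|^2-\langle\alpha,v\rangle^2\ge\|\alpha\|^2/|Z| .$$
So the score is at most $\eta^2|Z|$.

(b) *The space.* Let $Z_0$ be a set of minterms that realizes every pattern on every $s$ labels. Random choice gives one with $|Z_0|\le\lceil2^ss\ln(2c)\rceil$. Fix $z_1\in Z$ and $t\in\{1,\dots,|Z|\}$.

Form the disjoint union $\Omega=Z\sqcup Z_0\sqcup\{*,\circ\}$, where $*$ is a copy of $z_1$ and $\circ$ is a copy of $o$. Define weights $\xi=1/t$ on $Z$, $\xi=\eta$ on $Z_0$, and $\xi=1$ on $*$ and $\circ$. The ambient space is
$$H=\Big\{f\in\mathbb R^\Omega:\sum\xi f=0\Big\},\qquad\langle f,g\rangle=\sum\xi fg .$$
For nonempty $T\subseteq\Omega$, let $H_T$ consist of the functions in $H$ supported on $T$. It has dimension $|T|-1$, and $H_T^\perp$ consists of the functions in $H$ that are constant on $T$.

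*The lattice.* For a nonconstant query of size at most $s$, let $T_q=\{z\in\Omega:q(z)\ne q(o)\}$. Define
$$S_q=H_{T_q}\ \text{ if }q(o)=0,\qquad S_q=H_{T_q}^\perp\ \text{ if }q(o)=1. \tag{10}$$
Use (10) to assign subspaces to the labels. We check that the lattice operations then reproduce (10) on every independent query of size at most $s$.

Negation is immediate, so by De Morgan's law it suffices to treat $p\land q$. Put $T=T_p$ and $T'=T_q$. By independence and the choice of $Z_0$, the sets $T\cap T'$, $T\setminus T'$ and $T'\setminus T$ are nonempty.

- If $p(o)=q(o)=0$, then $H_T\cap H_{T'}=H_{T\cap T'}$.
- If $p(o)=q(o)=1$, counting dimensions gives $H_T+H_{T'}=H_{T\cup T'}$. Hence $H_T^\perp\cap H_{T'}^\perp=H_{T\cup T'}^\perp$.
- If $p(o)=0$ and $q(o)=1$, a function supported on $T$ and constant on $T'$ must vanish on $T'$, since $T'\setminus T\neq\emptyset$. Hence $H_T\cap H_{T'}^\perp=H_{T\setminus T'}$. The opposite case is symmetric.

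Each result agrees with (10) for $p\land q$.

*The score.* Take the unit vector $v=(\mathbf 1_*-\mathbf 1_\circ)/\sqrt2\in H$, and let $q(o)=0$. Projection onto $H_{T_q}$ restricts a function to $T_q$ and subtracts its weighted mean there. Since $\circ\notin T_q$, the score is $0$ if $q(z_1)=0$. If $q(z_1)=1$, it is
$$\frac12\Big(1-\frac1{\xi(T_q)}\Big)\ \longrightarrow\ \frac{m}{2(m+t)}\qquad(\eta\to0),$$
where $m\in\{1,\dots,|Z|\}$ counts the minterms of $Z$ that satisfy $q$.

The matrix $\big(m/(2(m+t))\big)_{m,t}$ is a Cauchy matrix with rescaled rows, so it is invertible. Some linear combination over $t$ therefore equals $1$ for $m=|Z|$ and $0$ for every other $m$. This combination of scores tends to $\prod_{z\in Z}q(z)$, including when $q(z_1)=0$. ∎

### B.12 Proof of Theorem 4.3

Constant queries impose no ranking condition. In case (b), it suffices to rank the queries with $q(o)=0$, because $P_{\neg q}=I-P_q$.

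Take the orthogonal direct sum of the lattices of Lemma 4.2 over the tests of Lemma 4.1. The lattice operations act blockwise. Some linear combination of the block scores, with coefficients depending on $y$ but not on $\eta$, tends to the sum in Lemma 4.1.

Add one more block whose score tends to $0$ on all the queries under consideration. In case (a), use Lemma 4.2(a) for the set $Z_0$ of B.11, on which every nonconstant query of size at most $s$ fails somewhere. In case (b), use the one-dimensional block with $P_i=u_i(o)$. Choose the coefficient of this block so that all the coefficients sum to $1$.

The limiting sum satisfies finitely many strict inequalities, so they hold for some $\eta>0$. Lemma 3.3 then supplies the vectors $x_y$. There are at most $(2s)^{O(s)}c^k\log c$ tests, and each uses dimension at most $4^s\big(4^s+O(2^ss\log c)\big)$. This proves the upper bounds.

For the lower bound, consider the $2^s$ conjunctions that fix the first $s$ labels. Each must have a nonzero subspace, since otherwise all its scores vanish. In case (a), these subspaces are spanned by disjoint subsets of a basis. In case (b), they are mutually orthogonal. Thus $d\ge2^s$. ∎
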